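# Between Means and Medians: Benchmark Design with Running Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean of prices can be maintained with one running sum, but it is cheap to manipulate when manipulation costs are mostly fixed. I ask how much resistance additional running sums can buy, among benchmarks that commute with translations and reflections. Suppose that unmanipulated prices have no dispersion, that each manipulated price carries a fixed cost $k>0$, and that the lowest average cost of a distortion is $\beta>0$. With $2r+1\ge3$ sums, the highest attainable cost of inducing a small bias $\Delta$ is asymptotic to $A_r(\pi k)^{r/(r+1)}(\beta\Delta)^{1/(r+1)}$, where $A_r\in[1,1.32]$ is determined by a lattice packing problem. Three sums thus raise the cost from $\beta\Delta$ to about $\sqrt{\pi k\beta\Delta}$. Forcing the manipulator to pay $k/6$ takes of the order of $\log(1/\Delta)$ sums, but of the order of $1/\Delta$ if the benchmark must be monotone. If $\beta=0$ and distortions are uncapped, no finite number of sums gives any resistance.

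**Key Words:** Financial benchmarks, oracles, accumulators, geometry of numbers.

**JEL Classification:** G14, D47, D82.

## 1 Introduction

A *running sum*, or accumulator, is a register to which some function of each new price is added. The Uniswap oracle keeps a running sum of prices, see Adams et al. (2020). A user obtains the mean over a window by subtracting two readings, and sums from several venues can be pooled by addition. No individual price has to be stored, which matters on a blockchain, where storage is expensive.

This convenience has a price. Hernando-Veciana (2025) shows that the mean is the hardest benchmark to manipulate when costs are variable and convex, whereas the median is the hardest when there is only a fixed cost per manipulated price. He also argues that fixed costs are especially important on blockchains. The setting that most favours running sums is therefore one in which the mean performs badly.

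A designer, however, can keep several sums, of any functions of the price, and combine them in any way. This paper asks how far $m$ running sums can take her from the mean towards the median.

I consider benchmarks that commute with translations and reflections of prices. To describe the results, suppose that unmanipulated prices have no dispersion, that the fixed cost is $k>0$, and that the lowest average cost of a distortion is $\beta>0$. A small bias $\Delta$ then costs $\beta\Delta$ under the mean and about $k/2$ under the median. The best benchmark based on $m$ sums has a cost of order $\Delta^{1/\lceil m/2\rceil}$ (Proposition 4), so the exponent improves with each *pair* of sums. For odd $m$, my main result (Proposition 5) also gives the exact asymptotic constant. For example, with linear variable costs the optimal costs with one, three, five and seven sums are, respectively, of order $\Delta$ and asymptotic to

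$$(\pi k\beta\Delta)^{1/2},\qquad (2\pi^2k^2\beta\Delta)^{1/3},\qquad \left(\tfrac{54}{19}\pi^3k^3\beta\Delta\right)^{1/4}.$$

The last constant comes from the densest lattice packing of octahedra.

The sums that achieve this are the price itself and sines and cosines of the price. A sine and a cosine locate the price within a cycle, as the minute hand of a clock locates the time within an hour. They are bounded, so a few large distortions hardly move them. The mean serves as the hour hand, and only has to identify the cycle. The manipulator must then either touch many prices, and pay fixed costs, or move the mean by half a cycle, which is much more than $\Delta$. The harder part of the analysis is to show that no other sums do better, however they are combined.

The construction has two limits, and both are unavoidable. First, it is not monotone: raising some prices can lower the benchmark. For small biases, monotone benchmarks improve on the mean by at most a factor $3m$ (Proposition 6). Second, it needs the mean to have some resistance to begin with. If $\beta=0$ and distortions are uncapped, every benchmark based on finitely many sums can be manipulated at arbitrarily low cost (Proposition 2).

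The closest paper is Hernando-Veciana (2025), from which I take the model and the criterion. Müller et al. (2026) apply a similar criterion to weighted means and medians of pool prices. Neither optimises under a limit on what the benchmark stores. Bai et al. (2024) propose a constant-storage heuristic for the median and evaluate it empirically. It is not based on running sums, so my bounds do not apply to it.

Counting the real numbers that a mechanism needs goes back to Mount and Reiter (1974). In computer science, running sums are called linear sketches. Gilbert et al. (2002) use randomised sketches to approximate quantiles, and Cormode and Muthukrishnan (2005) recover a majority item from logarithmically many counters. These methods work on a fixed finite grid and are not translation equivariant. The logarithmic count in Proposition 3 is in their spirit, and its converse adapts the volume argument of Do Ba et al. (2010). To my knowledge, the trade-off for a fixed number of sums, its constant and the two limits just described are new.

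Several other ingredients are borrowed. Bounding robustness through two indistinguishable markets is the argument of Huber (1964). Reading phases from coarse to fine is standard in measurement, see for instance Kimmel et al. (2015), and Bahmani (2020) uses characteristic functions for robust estimation. A link between the choice of frequencies and lattice packings appears in analogue coding, see Sloane et al. (2011).

Section 2 sets out the model, Section 3 studies optimal benchmarks, Section 4 imposes monotonicity and Section 5 concludes. Appendix A contains the proofs.

## 2 The Model

Unmanipulated prices have a distribution $F$ on $\mathbb R$ that is symmetric around $P$, with finite standard deviation $\sigma$. There is *no dispersion* when $\sigma=0$.

A *strategy* adds to a price $p\sim F$ a random distortion $\xi$, which may depend on $p$. Each strategy has bounded distortions, but there is no common cap unless stated otherwise. The distribution of manipulated prices $p+\xi$ is $G$, and the share of manipulated prices is $\mu=\Pr(\xi\ne0)$. The cost of the strategy is $C=\mathbb E\rho(\xi)$, where

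$$\rho(0)=0,\qquad \rho(q)=k+c(q)\quad\text{for }q\neq0 .$$

The fixed cost $k$ is positive. The variable cost $c$ is continuous, even and nondecreasing on $[0,\infty)$, with $c(0)=0$. It need not be convex or concave. The lowest average cost of a distortion is $\beta\equiv\inf_{q>0}\rho(q)/q$, so every strategy satisfies

$$C\ge k\mu,\qquad C\ge\beta\,\mathbb E|\xi|. \tag{1}$$

A *benchmark* $B$ assigns a number to every such $G$ and is *equivariant*: if all prices are transformed by a map $x\mapsto t+x$ or $x\mapsto t-x$, so is the benchmark. In particular, it returns the centre of any symmetric distribution, as Hernando-Veciana (2025) requires. Means, trimmed means and medians, with ties resolved at the midpoint, are all equivariant.

**Definition:** $B$ is an *$m$-sum benchmark* if

$$B(G)=\Phi\left(\int h_1\,dG,\dots,\int h_m\,dG\right)$$

for some function $\Phi$ and some Borel functions $h_1,\dots,h_m$ that are integrable under every such $G$.

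No regularity is required of $\Phi$. The number of observations is taken as known and is not counted as a sum.

The *resistance* $R(B,\Delta)$ is the infimum of the costs of strategies with $|B(G)-P|\ge\Delta$. Its supremum over $m$-sum benchmarks is $R_m(\Delta)$. The designer may thus tailor the benchmark to the costs and to $\Delta$. Throughout, I write

$$r\equiv\lfloor (m-1)/2\rfloor,\qquad\text{so that } r+1=\lceil m/2\rceil .$$

The mean has resistance $\beta\Delta$ when $\beta\Delta\le k$: it is at least this by (1), and moving a share $\Delta/q$ of prices by $q$ costs $\Delta\rho(q)/q$. With no dispersion, the median has resistance at least $\rho(\Delta)/2$. No benchmark then exceeds $\rho(2\Delta)/2$, the cost of moving half of the prices by $2\Delta$. Both bounds tend to $k/2$ as $\Delta\to0$.

## 3 Optimal Benchmarks

The analysis rests on the observation that equivariance makes most sums useless. For a distribution $H$ of distortions, let $C(H)=\int\rho\,dH$.

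**Proposition 1.** *For every $m$-sum benchmark $B$ there is a nonzero real polynomial $\chi$ of degree at most $m+1$, with $\chi(0)=0$ and $\chi(-\lambda)=\pm\chi(\lambda)$, that has the following property. Let $\mathcal E$ be the space of real solutions of $\chi(d/dx)\phi=0$. If $t\ge2\Delta$ and $H,H'$ are finitely supported distributions such that*

$$\int\phi(x)\,dH(x)=\int\phi(x+t)\,dH'(x)\quad\text{for all }\phi\in\mathcal E,$$

*then $R(B,\Delta)\le\max\{C(H),C(H')\}$.*

The manipulator therefore only needs to make two markets, a distance $t$ apart, agree on a few exponential polynomials. The benchmark must then be wrong by at least $\Delta$ in one of them. I call the distinct positive imaginary parts of the roots of $\chi$ the *frequencies* of $B$.

A first consequence is that running sums cannot create resistance when the mean has none.

**Proposition 2.** *If $\beta=0$, then $R_m(\Delta)=0$ for all $m$ and all $\Delta>0$.*

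This covers purely fixed costs and both concave examples in Hernando-Veciana (2025): power costs $|q|^\alpha$ with $\alpha<1$, and the fees of a constant-product market maker, which are bounded. With such costs, an oracle built on running sums needs some further protection, such as a cap on distortions.

When $\beta>0$, the resistance of the mean can be greatly amplified.

**Definition:** Given $\omega_1,\dots,\omega_r>0$, let $Z_j=\int e^{i\omega_jp}\,dG(p)$, let $b_0$ be the mean of $G$, and let

$$b_j=b_{j-1}+\frac1{\omega_j}\arg\left(Z_je^{-i\omega_jb_{j-1}}\right),\qquad j=1,\dots,r. \tag{2}$$

The argument is taken in $(-\pi,\pi)$, and $b_j=b_{j-1}$ if the number in parentheses is real and nonpositive. The *vernier benchmark* is $b_r$.

The vernier benchmark is equivariant and uses $2r+1$ sums.

**Proposition 3.** *Suppose there is no dispersion and $\beta>0$. Fix $\varepsilon\in(0,1/2)$, and let $a=\arcsin\frac{\varepsilon}{1-\varepsilon}$ and $g=\pi/a-1>1$. The vernier benchmark with $\omega_j=ag^{j-r}/\Delta$ has resistance at least*

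$$\min\{\varepsilon k,\ \beta\Delta g^{r}\}.$$

*The least $m$ for which some $m$-sum benchmark has resistance at least $\varepsilon k$ is of exact order $\log(1/\Delta)$ as $\Delta\to0$.*

Each pair of sums multiplies the guarantee by $g$ until it reaches $\varepsilon k$. The guarantee uses only (1), so it also holds with purely fixed costs and distortions capped at $L$, on setting $\beta=k/L$. For $L=10^4\Delta$ it gives the following.

| Number of sums | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| Share of prices that must be manipulated, at least | 0.01% | 1.7% | 9% | 18% |

The next result gives the optimal rate for every $m$ and allows for dispersion. Its condition $\sigma f(P)\le1$ holds for normal, logistic, Laplace and uniform distributions.

**Proposition 4.** *Suppose $\beta>0$, and that either there is no dispersion or $F$ has a single-peaked density $f$ with $\sigma\le1$ and $\sigma f(P)\le1$. There are constants $\kappa,K>0$, depending only on $m$ and the costs, such that for all $\Delta\le1$,*

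$$\kappa\min\left\{\Delta^{1/\lceil m/2\rceil},\frac\Delta\sigma\right\}\le R_m(\Delta)\le K\min\left\{\Delta^{1/\lceil m/2\rceil},\frac\Delta\sigma\right\},$$

*where $\Delta/0=\infty$. A vernier benchmark attains the lower bound. The bound $K\Delta/\sigma$ holds for every benchmark, whether or not it is based on sums.*

Under these assumptions, if $\sigma\ge\sqrt\Delta$, three sums already do as well as storing every price, up to a constant factor.

To find the exact constant, let

$$\gamma(t,\theta)\equiv\inf\left\{\sum_l\mu_l\rho(q_l):\ \sum_l\mu_lq_l\ge|t|,\ \sum_l\mu_l\ge|\theta|\right\},$$

where the infimum is over finite families with $\mu_l\ge0$ and $q_l>0$. This is the cost of moving the mean by $t$ while touching a mass $\theta$ of prices. The function $\gamma$ is homogeneous, subadditive and nondecreasing in $|t|$ and $|\theta|$, and

$$\max\{\beta|t|,k|\theta|\}\le\gamma(t,\theta)\le\beta|t|+k|\theta|. \tag{3}$$

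For $\beta>0$, it follows that $\|(t,y)\|\equiv\gamma(t,\max_j|y_j|)$ is a norm on $\mathbb R\times\mathbb R^{r-1}$, where an empty maximum is zero. Let $D_r$ be its *critical determinant*: the infimum of the determinants of lattices whose nonzero points all have norm at least one.

**Proposition 5.** *Suppose there is no dispersion, $\beta>0$ and $m=2r+1\ge3$. As $\Delta\to0$,*

$$R_m(\Delta)\sim A_r\,(\pi k)^{\frac r{r+1}}(\beta\Delta)^{\frac1{r+1}},\qquad A_r\equiv\left(\beta k^{r-1}D_r\right)^{-\frac1{r+1}}.$$

*Moreover, $1\le A_r\le r^{1/(r+1)}<1.32$, and vernier benchmarks asymptotically guarantee the same expression with $A_r$ replaced by one. If $c(q)=\beta|q|$, then $A_2=2^{1/3}$ and $A_3=(54/19)^{1/4}$.*

Up to a bounded factor, the optimum is a weighted geometric average of the resistances of the median and the mean. Since $A_1=1$, the vernier benchmark is asymptotically optimal with three sums, whatever the shape of the variable cost.

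Lattices enter as follows. The manipulator looks for a false price at which all the hands of the clock are nearly where they would be at the true price. The candidates form a lattice, whose determinant is fixed by the fastest hand, and the norm of a candidate is the cost of concealing the remaining discrepancies. The designer wants the shortest lattice vector to be long, which is a packing problem.

## 4 Monotone Benchmarks

A benchmark is *monotone* if it does not fall when $G$ rises in the sense of first-order stochastic dominance. Means, trimmed means and medians are monotone, and contracting parties may insist on this property. Let $R_m^+(\Delta)$ be the supremum of resistance over monotone $m$-sum benchmarks.

**Proposition 6.** *Suppose there is no dispersion and $\beta>0$. There is $\Delta_0>0$, depending only on the costs, such that for all $m$ and all $\Delta\le\Delta_0$,*

$$\tfrac16\min\{k,\ \lceil m/2\rceil\beta\Delta\}\le R_m^+(\Delta)\le3m\beta\Delta .$$

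Under monotonicity, additional sums add to resistance instead of multiplying it. Reaching resistance $k/6$ takes of the order of $1/\Delta$ sums, against $\log(1/\Delta)$ in Proposition 3. The loss is due to the two restrictions together: with unlimited storage, the median is monotone and asymptotically optimal as $\Delta\to0$.

## 5 Conclusion

Trimming is one way to move from the mean to the median. This paper describes another, which keeps the additive structure of the mean. When prices have no dispersion and costs grow at least linearly, each sine and cosine pair improves the exponent of resistance, and no other choice of sums improves it faster. With a fixed number of sums, that improvement requires giving up monotonicity.

Some questions remain. For even $m$, and for dispersed prices, I determine the rate but not the constant. I also count real-valued sums rather than bits, and treat the sample as a continuum. An implementation would have to allow for rounding and sampling error.

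## A Proofs

Throughout, $\delta_x$ is the unit mass at $x$, and $H,H'$ and all signed measures have finite support. I use Dirichlet's approximation theorem in the following form.

**(D)** For any $\omega_1,\dots,\omega_s$ and any integer $N\ge1$, there is $t\in[2\Delta,2\Delta N^s]$ such that every $\omega_jt$ is within $2\pi/N$ of a multiple of $2\pi$.

### A.1 Proof of Proposition 1

*Reduction.* Drawing distortions from $H$ independently of prices costs $C(H)$ and produces the bias $\tilde B(H)\equiv B(F*H)-P$. Since $F$ is symmetric, $\tilde B$ is equivariant. It depends only on the integrals under $H$ of the Borel functions $\tilde h_j(x)=\int h_j(p+x)\,dF(p)$.

*The space.* Let $V$ be the span of $1,\tilde h_1,\dots,\tilde h_m$. Let $\mathcal E$ be the intersection of the spaces $V\circ T$ over all maps $T(x)=t\pm x$. It contains the constants, has dimension at most $m+1$, and is invariant under translations and reflections.

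The description of such spaces is classical, compare Anselone and Korevaar (1964). Translations define a homomorphism from $\mathbb R$ to $GL(\mathcal E)$. It is Borel, because point evaluations span the dual of $\mathcal E$. A Borel homomorphism between these groups is continuous (Hewitt and Ross, 1963, Theorem 22.18), so it has the form $t\mapsto e^{tA}$. Hence the elements of $\mathcal E$ are smooth and $A=d/dx$.

Let $\chi$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem and a dimension count, $\mathcal E$ is the solution space of $\chi(d/dx)\phi=0$. The constants give $\chi(0)=0$. Reflection conjugates $A$ to $-A$, so $\chi(-\lambda)=\pm\chi(\lambda)$.

*The bound.* As dimensions are finite, $\mathcal E=\bigcap_{i=1}^IV\circ T_i$ for finitely many maps $T_i$. Let $H''$ be $H'$ translated by $t$. Then $H''-H$ annihilates $\mathcal E$. The annihilator of an intersection is the sum of the annihilators, and every linear functional on $\sum_iV\circ T_i$ is a finite combination of evaluations. Therefore

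$$H''-H=\nu_1+\dots+\nu_I,\qquad\text{where }\nu_i\text{ annihilates }V\circ T_i .$$

Adding a multiple of $\nu_i$ to a distribution leaves $\tilde B$ unchanged, provided the result is nonnegative. Indeed, the images of the two distributions under $T_i$ have the same sums, and $\tilde B$ is equivariant.

Let $U$ be uniform on a finite set containing the supports of all these measures, and fix $\eta\in(0,1)$. Starting from $(1-\eta)H+\eta U$, add $(1-\eta)\nu_i/n$ for $i=1,\dots,I$ in turn, and do so $n$ times. Every intermediate measure is within $O(1/n)$ of $(1-\eta)H'''+\eta U$ for some mixture $H'''$ of $H$ and $H''$. It is thus nonnegative when $n$ is large. Hence

$$\tilde B\big((1-\eta)H+\eta U\big)=\tilde B\big((1-\eta)H''+\eta U\big).$$

This common value is at least $\Delta$ away from $0$ or from $t$. So either the first distribution, or the second translated back by $t$, induces a bias of at least $\Delta$. Their costs tend to $C(H)$ and $C(H')$ as $\eta\to0$. ∎

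### A.2 Proof of Proposition 2

The proposition is part (i) of the following lemma.

**Lemma 1.** *Let $B$ be an $m$-sum benchmark with $R\equiv R(B,\Delta)>0$. Then (i) $\beta>0$; (ii) $B$ has at most $r$ frequencies; and (iii) if $m=2r+1$ and $B$ has $r$ frequencies $\omega_j$, then $\mathcal E$ is spanned by $1$, $x$ and the functions $\cos\omega_jx$ and $\sin\omega_jx$.*

*Proof.* Note that $R\le\rho(\Delta)<\infty$. Let $\mathcal H$ be the convex set of distributions with $C(H)<R$, and let $t\ge2\Delta$. By Proposition 1, no element of $\mathcal H$ agrees on $\mathcal E$ with the translate by $t$ of an element of $\mathcal H$. Separating these two convex sets in finite dimensions gives a nonzero $\phi_t\in\mathcal E$, with $\phi_t(0)=0$, such that

$$\int\phi_t(x)\,dH\le\int\phi_t(x+t)\,dH'\quad\text{for all }H,H'\in\mathcal H .$$

Let $\mu_x=R/(R+\rho(x))$ and $H_x=(1-\mu_x)\delta_0+\mu_x\delta_x\in\mathcal H$. The pairs $(\delta_0,\delta_0)$, $(H_x,\delta_0)$ and $(\delta_0,H_x)$ give

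$$\phi_t(t)\ge0,\qquad \phi_t(x)\le\phi_t(t)/\mu_x,\qquad \phi_t(x+t)\ge-\phi_t(t)/\mu_x. \tag{4}$$

Call a function *trigonometric* if it is a linear combination of constants, sines and cosines. I claim that some $\phi_t$ is not trigonometric. Suppose otherwise, and scale each $\phi_t$ to unit norm in $\mathcal E$. By (D), there is a sequence of values of $t$ along which translation by $t$ tends to the identity on the trigonometric elements of $\mathcal E$. Along a subsequence, $\phi_t$ and $\phi_t(\cdot+t)$ tend to the same $\phi\ne0$, and $\phi_t(t)\to\phi(0)=0$. Then (4) gives both $\phi\le0$ and $\phi\ge0$, a contradiction.

(i) Take a $\phi_t$ that is not trigonometric. A suitable differential operator with constant complex coefficients maps it either to $e^{\lambda x}$ with $\operatorname{Re}\lambda\ne0$, or to a function $(x+a)e^{\lambda x}$. Either grows at least linearly in modulus in one direction. This function is a finite combination of translates of $\phi_t$, because their span is finite-dimensional and hence closed under differentiation. By (4),

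$$|\phi_t(x)|\le\phi_t(t)\big(1+\rho(|x|+t)/R\big).$$

It follows that $\liminf_{q\to\infty}\rho(q)/q>0$. As $\rho(q)\ge k$ for $q>0$, this gives $\beta>0$.

(ii) Let $B$ have $s$ frequencies. The roots of $\chi$ include $0$ and are symmetric under conjugation and negation, so $\deg\chi\ge2s+1$. Under equality, the roots would be $0$ and $\pm i\omega_j$, all simple, and every element of $\mathcal E$ would be trigonometric. Hence $2s+2\le\deg\chi\le m+1$, that is, $s\le r$.

(iii) Here $\deg\chi=2r+2$. There are exactly $2r$ nonreal roots, since their number is even and $0$ is a root. By symmetry they are $\pm i\omega_j$, and the remaining root is a second zero. ∎

### A.3 Proof of Proposition 3

Let $W_j=Z_je^{-i\omega_jP}$, and let $\theta_j$ be its argument when $W_j\ne0$. By (2),

$$|\theta_j|+\omega_j|b_{j-1}-P|<\pi\quad\Longrightarrow\quad b_j-P=\theta_j/\omega_j. \tag{5}$$

With no dispersion, $W_j$ lies in the disc with centre $1-\mu$ and radius $\mu$. For $\mu<1/2$ it is therefore nonzero, and

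$$|\theta_j|\le\arcsin\frac{\mu}{1-\mu}. \tag{6}$$

Suppose $C<\min\{\varepsilon k,\beta\Delta g^r\}$. By (1) and (6), $|b_0-P|<\Delta g^r$ and $|\theta_j|<a$. If $|b_{j-1}-P|<\Delta g^{r-j+1}$, then $\omega_j|b_{j-1}-P|<ag=\pi-a$, and (5) gives $|b_j-P|<\Delta g^{r-j}$. By induction, $|b_r-P|<\Delta$. This proves the guarantee and shows that $O(\log(1/\Delta))$ sums suffice.

For the converse, take any $m$-sum benchmark and $\Delta\le1/2$. Let $n=\lfloor1/(2\Delta)\rfloor$, let $x_l=2l\Delta$ for $l=0,\dots,n$, and let $\tilde h=(\tilde h_1,\dots,\tilde h_m)$. Let $\mathcal K$ be the convex hull of the points $\tilde h(x_l)$.

If $(n+1)^{-1/m}<\mu<1$, each of the $n+1$ sets $(1-\mu)\tilde h(x_l)+\mu\mathcal K\subset\mathcal K$ has more than a share $1/(n+1)$ of the volume of $\mathcal K$, measured in its affine hull. Two of them must meet. So two markets at least $2\Delta$ apart can be given the same sums, each at a cost of at most $\mu\rho(1)$. Hence $R_m(\Delta)\le(2\Delta)^{1/m}\rho(1)$, and resistance $\varepsilon k$ requires

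$$m\ge\frac{\log(1/(2\Delta))}{\log(\rho(1)/(\varepsilon k))}.\qquad∎$$

### A.4 Proof of Proposition 4

**Lemma 2.** *Let $B$ be an $m$-sum benchmark, $t\ge2\Delta$ and $N\ge1$ an integer. If $|e^{i\omega t}-1|\le\theta$ for every frequency $\omega$ of $B$, where $\theta\ge0$, then*

$$R(B,\Delta)\le2^m(2/N+\theta)\,\rho\big((mN+1)t\big).$$

*Proof.* Identify the Laurent polynomial $\sum a_lz^l$ with the measure $\sum a_l\delta_{lt}$, and let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. List the roots of $\chi$ with multiplicity as $0,\lambda_1,\dots,\lambda_{m'}$, where $m'\le m$. Put $z_j=e^{\lambda_jt}$ and $u_j=z_j/|z_j|$, so that $|u_j-1|\le\theta$. Define

$$Q_j(z)=\frac1N\sum_{l=0}^{N-1}(z/z_j)^{\pm l},$$

with the plus sign if $|z_j|\ge1$ and the minus sign otherwise. Then $Q_j(z_j)=1$ and $\|Q_j\|_1\le1$. In the variable $z/u_j$, the coefficients of $Q_j$ are positive and monotone, with maximum $1/N$. Hence $\|(z-u_j)Q_j\|_1=2/N$ and $\|(z-1)Q_j\|_1\le2/N+\theta$.

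Write

$$(z-1)\prod_j(1-Q_j)=z-1-\nu,\qquad \nu=\sum_j(z-1)Q_j\prod_{i<j}(1-Q_i).$$

The left side is real, since nonreal roots come in conjugate pairs. It is divisible by $(z-1)\prod_j(z-z_j)$, the characteristic polynomial of translation by $t$ on $\mathcal E$. It therefore annihilates $\mathcal E$.

The measure $\nu$ has total mass zero and is supported in $[-mNt,mNt]$. Its positive and negative parts $\nu^\pm$ have a common mass $w\le2^m(2/N+\theta)$. The distributions $(\delta_0+\nu^+)/(1+w)$ and $(\delta_t+\nu^-)/(1+w)$ agree on $\mathcal E$, and Proposition 1 gives the bound. ∎

**Lemma 3.** *Let $\Delta\le1$ and $s\le m$. If an $m$-sum benchmark has at most $s$ frequencies, its resistance is at most $K\Delta^{1/(s+1)}$, where $K$ depends only on $m$ and the costs. The same holds if it has $s+1$ frequencies and $|\sum_jn_j\omega_j|\le M$ for a nonzero integer vector $n$, with $K$ then depending also on $n$ and $M$.*

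*Proof.* Let $N=\lceil\Delta^{-1/(s+1)}\rceil$. In the first case, take $t$ from (D). Then $Nt\le2^{s+2}$, and Lemma 2 with $\theta=2\pi/N$ gives resistance $O(1/N)$.

In the second case, relabel so that $n_{s+1}\ne0$. Take $t_1$ from (D) for $\omega_1,\dots,\omega_s$, and let $t=|n_{s+1}|t_1$. Since $t_1=O(1/N)$, the integer relation shows that $\omega_{s+1}t$, like the other $\omega_jt$, is within $O(1/N)$ of a multiple of $2\pi$. Lemma 2 applies again. ∎

*Upper bounds.* Lemmas 1(ii) and 3 give $R_m(\Delta)\le K\Delta^{1/(r+1)}$.

Suppose now that $F$ has a single-peaked density. Slicing it into level sets writes $F$ as a mixture of uniform distributions on intervals, whose lengths $\ell$ satisfy $\mathbb E[1/\ell]\le f(P)$. Cut each interval into $\lceil\ell\rceil$ blocks of equal length $w$, so that $w\le1$ and $1/w\le1+1/\ell$. If $w>\Delta$, move the lowest stretch of length $\Delta$ in each block up by $w$. Otherwise move the whole block up by $\Delta$.

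This translates $F$ by $\Delta$, so it biases every benchmark by $\Delta$. It moves a share at most $\Delta/w$ of each block by at most one. Its cost is thus at most $\rho(1)\Delta(1+f(P))\le2\rho(1)\Delta/\sigma$.

*Lower bound.* Let $x=\min\{\Delta^{1/(r+1)},\Delta/\sigma\}\in[\Delta,1]$ and $\kappa=\min\{\beta,k/7\}$, and suppose $C<\kappa x$. By (1), $|b_0-P|<x$. This settles the case $r=0$, in which $x=\Delta$.

For $r\ge1$, put $\omega_j=(x/\Delta)^{j/r}$ for $j=0,\dots,r$. Then $\omega_j/\omega_{j-1}\le1/x$ and $\omega_j\sigma\le1$. Without manipulation, $W_j$ is real and at least $1-\omega_j^2\sigma^2/2\ge1/2$. Manipulation moves it by at most $2\mu$, where $\mu<x/7$. Hence

$$|\theta_j|\le\arcsin(4\mu)\le2\pi\mu<x.$$

If $|b_{j-1}-P|<x/\omega_{j-1}$, the left side of the condition in (5) is less than $2$, so $|b_j-P|<x/\omega_j$. By induction, $|b_r-P|<x/\omega_r=\Delta$. ∎

### A.5 Proof of Proposition 5

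The claimed asymptotic value equals

$$R^*\equiv(\pi^rk\Delta/D_r)^{1/(r+1)}.$$

Note that $R^*\to0$ and $\Delta=o(R^*)$.

**The constants.** By (3), the lattice $\beta^{-1}\mathbb Z\times(k^{-1}\mathbb Z)^{r-1}$ has no nonzero point of norm below one. Hence $D_r\le1/(\beta k^{r-1})$. Also by (3), the unit ball contains the set $\{\beta|t|+k\max_j|y_j|\le1\}$, whose volume is $2^r/(r\beta k^{r-1})$. Minkowski's convex body theorem gives $D_r\ge1/(r\beta k^{r-1})$. Therefore

$$1\le A_r\le r^{1/(r+1)}\le4^{1/5}<1.32.$$

For linear $c$, the unit ball equals this set. Its densest lattice packing then has density $1/(r\beta k^{r-1}D_r)=A_r^{r+1}/r$. For $r=2$ the ball is a rhombus, which tiles the plane. For $r=3$ it is an affine image of the regular octahedron, for which the density is $18/19$ (Minkowski, 1904). This gives $A_2$ and $A_3$.

For the vernier benchmark, apply Proposition 3 with $\varepsilon k=R^*/A_r$. Then $g\sim\pi/\varepsilon$, so $\beta\Delta g^r\sim\varepsilon k$, as claimed.

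**Upper bound.** Suppose that along a sequence $\Delta\to0$ there are $m$-sum benchmarks with resistance at least $(1+\zeta)R^*$, for some $\zeta>0$. Since $\Delta^{1/r}=o(R^*)$, Lemmas 1 and 3 show that eventually they have exactly $r$ frequencies $\omega_1<\dots<\omega_r$, with $\mathcal E$ as in Lemma 1(iii). Applied along subsequences, Lemma 3 also shows that

$$\Big|\sum_jn_j\omega_j\Big|\to\infty\quad\text{for every nonzero }n\in\mathbb Z^r. \tag{7}$$

*Step 1: a cheap target.* I find $t\ge\Delta$ such that

$$\gamma(t,\theta)\le(1+o(1))R^*,\qquad\text{where }\theta\equiv\max_j|\sin\omega_jt|. \tag{8}$$

If $k\omega_r\Delta\le R^*$, take $t=\Delta$ and use (3). Otherwise, let $t_0$ be the least multiple of $\pi/\omega_r$ that is at least $\Delta$. Then $t_0\le\Delta+\pi k\Delta/R^*$. The lattice

$$\left\{\big(nt_0,\ (n\omega_jt_0-\pi z_j)_{j<r}\big):n\in\mathbb Z,\ z\in\mathbb Z^{r-1}\right\}$$

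has determinant $\pi^{r-1}t_0\le(1+o(1))(R^*)^rD_r$. By the definition of $D_r$, it has a nonzero point of norm at most $(1+o(1))R^*$. This point has $n\ne0$, since otherwise its norm would be at least $k\pi$. Then $t=|n|t_0$ satisfies (8), because $\sin\omega_rt=0$. In both cases $t\to0$ by (3).

*Step 2: all phases are available.* Fix $\eta\in(0,1)$. For small $\Delta$, the following holds for every interval $I$ of length $\eta$ and every $y\in[-(1-\eta),1-\eta]^r$: there is a finitely supported distribution $J$ on $I$ with

$$\int\sin\omega_j(x-t)\,dJ(x)=y_j,\qquad j=1,\dots,r.$$

To see this, let $x$ be uniform on $I$, and consider the law of $(\omega_j(x-t))_j$ modulo $2\pi$. Its Fourier coefficient at $n\neq0$ has modulus at most $2/(\eta|\sum_jn_j\omega_j|)$. By (7), the law tends to the uniform one on the torus, uniformly in the position of $I$.

Hence, for each $e\in\{-1,1\}^r$, some $x\in I$ has $e_j\sin\omega_j(x-t)\ge1-\eta$ for all $j$. The convex hull of these $2^r$ vectors of sines has support function at least $(1-\eta)\sum_j|u_j|$ in each direction $u$. It therefore contains the cube.

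*Step 3: the manipulation.* Choose a finite family $(\mu_l,q_l)$ such that

$$\sum_l\mu_lq_l=t,\qquad M\equiv\sum_l\mu_l\ge\frac\theta{1-\eta},\qquad S\equiv\sum_l\mu_l\rho(q_l)\le\frac{\gamma(t,\theta)}{(1-\eta)^2}.$$

Equality in the first condition is obtained by scaling down the $q_l$. Note that $M\le S/k$. By Step 2, take $J_l$ on $[q_l-\eta,q_l]$ with $y_j=\sin(\omega_jt)/M$, and take $J$ on $[2,3]$ with $y=0$.

The measure $\delta_0+\sum_l\mu_lJ_l$ integrates every $\sin\omega_j(x-t)$ to zero. It integrates $x-t$ to a number in $[-M(\eta+t),0]$. Once $t\le1$, adding $\mu'J$ for some $\mu'\le M(\eta+t)$ makes this integral zero as well. Let $H$ be the resulting measure, divided by its total mass, which is at least one. Since $C(J_l)\le\max\{\rho(q_l),\rho(\eta)\}\le\rho(q_l)\rho(\eta)/k$,

$$C(H)\le\frac{\rho(\eta)+(\eta+t)\rho(3)}{k}\,S. \tag{9}$$

Every $\phi\in\mathcal E$ is a function that is even around $t$ plus a combination of $x-t$ and the $\sin\omega_j(x-t)$. Hence $\int\phi(x)\,dH=\int\phi(2t-x)\,dH$. Apply Proposition 1 with shift $2t$ and with $H'$ the reflection of $H$ around zero. It bounds the resistance by $C(H)$. For $\eta$ and then $\Delta$ small enough, (8) and (9) give $C(H)<(1+\zeta)R^*$, a contradiction.

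**Lower bound.** For $r=1$ the vernier benchmark suffices, so let $r\ge2$. I use the following consequence of the equidistribution theorem in Kleinbock and Margulis (2012, Theorem 1.1).

**(KM)** Let $\mathcal O$ be a nonempty open set of lattices of determinant one in $\mathbb R^r$, and let $\mathcal U\subset\mathbb R^{r-1}$ be nonempty and open. For all large $s$ there is $\alpha\in\mathcal U$ such that the lattice $\{(s^{1-r}n,\ s(n\alpha-z)):n\in\mathbb Z,\ z\in\mathbb Z^{r-1}\}$ belongs to $\mathcal O$.

*The frequencies.* Fix $\eta\in(0,1/4)$, and put $\omega_r=R^*/(k\Delta)$ and $t_0=\pi/\omega_r$. The lattice

$$\Lambda_\alpha=\{(nt_0,\ \pi(n\alpha-z)):n\in\mathbb Z,\ z\in\mathbb Z^{r-1}\},$$

divided by $R^*D_r^{1/r}$, is the lattice in (KM) with $s=\pi/(R^*D_r^{1/r})\to\infty$. The lattices of determinant one whose shortest nonzero vector has norm above $(1-\eta)D_r^{-1/r}$ form a nonempty open set. So for small $\Delta$ there is $\alpha\in(0,\eta)^{r-1}$ such that all nonzero points of $\Lambda_\alpha$ have norm above $(1-\eta)R^*$. Set $\omega_j=\alpha_j\omega_r$ for $j<r$.

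*The benchmark.* Write $|u|_T$ for the distance from $u$ to $T\mathbb Z$. With $b_0$ the mean of $G$, let

$$\Gamma(b)=\gamma\Big(b_0-b,\ \max_j|\arg Z_j-\omega_jb|_{2\pi}\Big),$$

omitting any $j$ with $Z_j=0$. The function $\Gamma$ is continuous and tends to infinity with $|b|$. Let $b'$ be the midpoint of its smallest and largest minimisers. Let $B$ be the result of one step (2) at frequency $\omega_r$, starting from $b'$. Then $B$ is equivariant and uses $2r+1$ sums.

*Its resistance.* Suppose $C\le(1-4\eta)R^*$. Since $\gamma(q,1)\le\rho(q)$ for $q>0$, Jensen's inequality gives $\gamma(\mathbb E|\xi|,\mu)\le C$. By (1) and (6), $|\theta_j|\le(1+o(1))\mu$ uniformly over such strategies. So $\Gamma(P)\le(1-3\eta)R^*$ for small $\Delta$.

Let $b$ minimise $\Gamma$, and let $t=(b-P)/2$. By the triangle inequality,

$$\gamma\Big(t,\max_j|\omega_jt|_\pi\Big)\le\frac{\Gamma(b)+\Gamma(P)}2\le(1-3\eta)R^* .$$

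Write $t=nt_0+u$ with $|u|\le t_0/2$. Then $|\omega_rt|_\pi=\omega_r|u|$, so (3) gives $|u|<\Delta$. Replacing $t$ by $nt_0$ changes each $\omega_jt$ with $j<r$ by at most $\eta\omega_r\Delta=\eta R^*/k$. Hence $\Lambda_\alpha$ has a point with first coordinate $nt_0$ and norm at most

$$(1-3\eta)R^*+\beta\Delta+\eta R^*<(1-\eta)R^*$$

for small $\Delta$. Therefore $n=0$. Every minimiser, and hence $b'$, is within $2\Delta$ of $P$.

Since $\omega_r\Delta\to0$ and $\theta_r\to0$, (5) applies to the last step and gives

$$|B-P|=\frac{|\theta_r|}{\omega_r}\le\frac{\Gamma(P)}{k\omega_r}<\Delta .$$

Thus $R_m(\Delta)\ge(1-4\eta)R^*$ for small $\Delta$, and $\eta$ is arbitrary. ∎

### A.6 Proof of Proposition 6

*Upper bound.* By continuity, $\rho(q)\le3\beta q/2$ on some closed interval in $(0,\infty)$ of positive length. Let $\Delta_0$ be half that length. For $\Delta\le\Delta_0$, choose an integer $n$ with $2n\Delta$ in the interval.

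Take a monotone $m$-sum benchmark. Put $x_l=2l\Delta$ and, for $l=1,\dots,n$,

$$\nu_l=\delta_{x_l}-\delta_{x_{l-1}},\qquad v_l=\int\tilde h\,d\nu_l\in\mathbb R^m .$$

I claim that for some $i$,

$$v_i=\sum_la_lv_l\quad\text{with all }|a_l|\le w\equiv m/n. \tag{10}$$

This is a discrete relative of the inequalities of Borwein and Erdélyi (2006). It is trivial if all the $v_l$ vanish. Otherwise, $\{\sum_la_lv_l:|a_l|\le1\}$ is the unit ball of a norm on their span, and the dual norm of a functional $\varphi$ is $\sum_l|\varphi(v_l)|$. By Auerbach's lemma, the span has a basis of unit vectors whose coordinate functionals $\varphi_j$ have unit norm. Hence

$$\sum_i\|v_i\|\le\sum_j\sum_i|\varphi_j(v_i)|\le m,$$

which gives (10).

Let $H=(\delta_{x_i}+w\delta_{x_0})/(1+w)$ and $H'=(\delta_{x_{i-1}}+w\delta_{x_n})/(1+w)$. Then

$$(1+w)(H'-H)=\sum_l(w-a_l)\nu_l+\Big(\sum_la_l\nu_l-\nu_i\Big).$$

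The first term moves mass upwards, and the second leaves the sums unchanged. Alternating small multiples of the two, as in Section A.1, gives

$$\tilde B\big((1-\eta)H+\eta U\big)\le\tilde B\big((1-\eta)H'+\eta U\big),$$

where $U$ is uniform on $\{x_0,\dots,x_n\}$. Either the left side is at most $x_i-\Delta$, or the right side is at least $x_{i-1}+\Delta$. So one of the markets centred at $x_i$ and $x_{i-1}$ is biased by at least $\Delta$. Letting $\eta\to0$, the resistance is at most $w\rho(2n\Delta)\le3m\beta\Delta$.

*Lower bound.* Let $d=r+1$ and $\omega=\pi/(d\Delta)$, and define

$$\psi(u)=u+\frac2\omega\sum_{j=1}^{r}\Big(1-\frac jd\Big)\frac{\sin j\omega u}{j}.$$

Its derivative is the Fejér kernel,

$$\psi'(u)=\frac1d\left(\frac{\sin(d\omega u/2)}{\sin(\omega u/2)}\right)^2 .$$

So $\psi$ is odd, strictly increasing and unbounded. The unique root $b$ of $\int\psi(p-b)\,dG(p)=0$ is therefore a monotone benchmark, and it depends only on $2r+1\le m$ sums.

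On $[0,\Delta]$ one has $\psi'\ge4d/\pi^2$, so $\psi(\Delta)>2d\Delta/5$. Since $\psi(u)=u$ at the multiples of $d\Delta$, one also has $\psi(u)\le u+d\Delta$ for $u\ge0$.

If $C<\frac16\min\{k,d\beta\Delta\}$, then (1) gives $\mu<1/6$ and $\mathbb E|\xi|<d\Delta/6$. Hence

$$\mathbb E\psi(\xi-\Delta)\le-(1-\mu)\psi(\Delta)+\mathbb E|\xi|+\mu d\Delta<0 .$$

The benchmark is therefore below $P+\Delta$ and, by symmetry, above $P-\Delta$. ∎
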